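\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\F{\mathcal{F}}
\def\X{\mathcal{X}}
\def\Hc{\mathcal{H}^{1}_{\infty}}
\def\td{\mathsf{d}}
\def\eps{\varepsilon}
\def\dd{\mathop{}\!d}
\def\half{\tfrac12}
\def\norm#1{\lVert#1\rVert}
\def\abs#1{\lvert#1\rvert}

\begin{document}

\title{Least-time flow with steering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The least-time schedule of Betti, Gori, Melacci and Zhao sets the speed
  of gradient flow as a function of the risk $e\in[0,e_0]$. It is a
  cycloid, with a cusp of exponent $2/3$. We ask what becomes of it when
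  the speed may depend on one more coordinate, of period $L$, and the flow
  may steer in that coordinate. The cost is again a Dirichlet integral
  plus the mean arrival time. We prove that minimizers exist and that, for
  every law of the initialization, only finitely many points of zero risk
  can be reached in finite time. Their number is at most
  $\max\{1,CL/e_0\}$ with $C$ absolute, and this order is sharp. At each
  of them the cusp has exponent $1/3$, so the soft landing is lost. With
  two or more steering coordinates the infimum is zero. The proof combines
  boundary estimates for superharmonic functions with the fact that the
  travel time of a minimizer is a nonpositively curved metric.
\end{abstract}

\maketitle

\section{Introduction}

Consider the risk $E(w)=\half w_1^{2}$ of two weights, the second of which
is periodic: a valley whose floor is a circle of minimizers. Under
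\begin{equation}\label{eq:dynamics}
  \dot w=-\,u(E(w))\,\frac{\nabla E(w)}{\abs{\nabla E(w)}^{2}}
\end{equation}
the weight $w_2$ never moves, and the risk $e=E(w)$ solves $\dot e=-u(e)$.
Betti, Gori, Melacci and Zhao \cite{BGMZ} proved that, among the schedules
$u\ge0$ with $u(0)=0$, the sum of roughness and arrival time
\[
  F(u)=\frac\lambda2\int_0^{e_0}\abs{u'}^{2}\dd e+\int_0^{e_0}\frac{\dd e}{u}
\]
is least for a cycloid $u^{*}$, with
$u^{*}(e)\sim(9/(2\lambda))^{1/3}e^{2/3}$ at the origin. With this schedule
each initialization of risk $e_0$ slides, in finite time, to the minimizer
right below it. Two restrictions are built into \eqref{eq:dynamics}: the
speed sees only the risk, and the direction is that of the gradient. In so
symmetric a landscape both look harmless. If we drop them, is the
least-time flow still a gradient flow?

The question can be posed without reference to the landscape. Let $Y(w)$ be
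a second observable with values in $\T=\R/L\mathbb Z$; in the valley,
$Y=w_2$. Where $\nabla E$ and $\nabla Y$ are independent, the map
$\Psi=(E,Y)$ can be made to follow any curve $\gamma(t)=(e(t),y(t))$ by the
dynamics $\dot w=D\Psi(w)^{+}\dot\gamma$, where $+$ denotes the
pseudoinverse. For $\Psi=E$ this is \eqref{eq:dynamics}. So we work on the
flat cylinder
\[
  Q=(0,e_0)\times\T\,,\qquad Z=\{0\}\times\T\,,\qquad
  \Sigma=\{e_0\}\times\T\,,
\]
and a schedule is now an element of
\[
  \X=\bigl\{u\in H^{1}(Q)\cap C(\overline Q):\ u\ge0,\ u=0\hbox{ on }Z\bigr\}\,.
\]
A \emph{trajectory} of $u$ is a Lipschitz curve in $\overline Q$ with
$\abs{\dot\gamma}\le u(\gamma)$ almost everywhere, and
$T_u(p)\in[0,+\infty]$ is the least duration of a trajectory from $p$ to
$Z$. Given a probability measure $\nu$ on $\Sigma$, the law of the
initialization, we minimize
\begin{equation}\label{eq:F}
  \F(u)=\frac\lambda{2L}\int_Q\abs{\nabla u}^{2}+\int_\Sigma T_u\dd\nu\,.
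\end{equation}

Neither of the two new freedoms is useful alone. If $u$ depends only on $e$,
steering saves no time and $\F(u)=F(u)$. If steering is forbidden and $\nu$
is uniform, the cost is at least $\frac1L\int_\T F(u(\cdot,y))\dd y\ge F(u^{*})$.
Together they change the answer completely. Throughout, $C$ and $c$ denote
positive \emph{absolute} constants, and $f\asymp g$ means $cg\le f\le Cg$.

\begin{theorem}\label{thm:main}
  Let $e_0,L,\lambda>0$ and let $\nu$ be any probability measure on
  $\Sigma$. Then $\F$ has a minimizer on $\X$. Every minimizer $u$ belongs
  to $C^{0,1/3}(\overline Q)$ and is positive off $Z$, and the set $\Lambda$
  of the points of $Z$ that its trajectories can reach from $\Sigma$ in
  finite time is finite:
  \[
    1\le\#\Lambda\le\max\{1,\,CL/e_0\}\,.
  \]
  If $\nu$ is uniform, then also $\#\Lambda\ge cL/e_0$.
\end{theorem}

In particular the cycloid, for which $\Lambda=Z$, is never a minimizer, no
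matter how small $L$ or how large $\lambda$ is. When $L/e_0$ is small, all
initializations are brought to one and the same point.

\begin{corollary}[the cusp]\label{cor:cusp}
  Let $u$ be a minimizer. Choose a fastest trajectory from each
  $a\in\Sigma$, in a Borel way, and let $m_z$ be the $\nu$-probability that
  it ends at $z\in\Lambda$. Then $m_z>0$, and
  \[
    u(p)\asymp\Bigl(\frac{m_zL}\lambda\Bigr)^{1/3}\frac{e}{\abs{p-z}^{2/3}}
    \qquad\hbox{for $p=(e,y)$ near $z$.}
  \]
  Every fastest trajectory $\gamma=(e,y)$ from $\Sigma$ that ends at $z$,
  at time $t^{*}$, satisfies
  \[
    e(t)\asymp\abs{\gamma(t)-z}\asymp
    \Bigl(\frac{m_zL}\lambda\Bigr)^{1/2}(t^{*}-t)^{3/2}
    \qquad\hbox{for $t$ near $t^{*}$.}
  \]
  Near each point of $Z\setminus\Lambda$, both $u/e$ and $e/u$ are bounded.
\end{corollary}

Thus the H\"older exponent in Theorem~\ref{thm:main} is optimal for every
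minimizer.

Functionals that couple a Dirichlet integral to a weighted geodesic distance
were introduced in \cite{LS,BLS} to approximate the Steiner problem.
Bonnivard, Lemenant and Millot \cite{BLM} proved existence and regularity
for a variant whose weight is bounded above and below and whose target is a
prescribed point. Here the weight $1/u$ blows up on the target, and where to
land is part of the unknown. The closest result we know on that question is
due to De Philippis, Goldman and Ruffini \cite[Theorem~1.5]{DGR}, who show
that the free boundary measure of a planar branched transport model has
finite support. Their energy counts branches, so that the flux is discrete
in the interior from the outset. In \eqref{eq:F} nothing is counted, and
diffuse landing has finite cost.

In Section~\ref{sec:ridge} we explain the exponent $1/3$ and build a local
competitor. Section~\ref{sec:proof} proves the theorem and the corollary.
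After existence and the Euler--Lagrange equation, we show that a landing
point carries substantial traffic at every scale, that nonpositive curvature
makes it cheap to divert this traffic to a nearby landing point, and that
one then gains by closing the first. Section~\ref{sec:holder} draws the
consequences for the weights and treats more steering coordinates.

\section{The extremal: a ridge}\label{sec:ridge}

The substitution $u(p)=(e_0L/\lambda)^{1/3}\hat u(p/e_0)$ replaces $L$ by
$L/e_0$ and reduces the problem to
\begin{equation}\label{eq:normal}
  e_0=1\,,\qquad\F(u)=\frac12\int_Q\abs{\nabla u}^{2}+\int_\Sigma T_u\dd\nu\,,
\end{equation}
which we assume until the end of Section~\ref{sec:proof}. We call the first
coordinate $e(p)$ of a point its \emph{height}, and its projection on $Z$
its \emph{foot}.

Formally, a minimizer solves $-\Delta u=\tau/u$, where $\tau(B)$ is the mean
time spent in $B$ by the fastest trajectories. If a mass $m$ descends a
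vertical line to $z\in Z$, then $u$ is harmonic off the line and its normal
derivative jumps by $m/u^{2}$ across it. In the half-plane these conditions
are met by the ridge
\begin{equation}\label{eq:ridge}
  (4\sqrt3\,m)^{1/3}\,r^{1/3}\sin(\vartheta/3)\,,
\end{equation}
where $r=\abs{p-z}$ and $\vartheta\in[0,\pi/2]$ is the angle between $p-z$
and $Z$. Its cost within distance $r$ of $z$ is of order $(mr)^{2/3}$. This
is concave in $m$, so trajectories gain by travelling together. They also
lose time in getting together, and the two effects have the same order at
every scale: scaling alone does not exclude a Cantor set of landing points.

We shall not use \eqref{eq:ridge} itself, only a competitor with the same
cost. Let $B$ be a closed ball of $\overline Q$ with centre $p$ and radius
$s\le4$, and call it \emph{low} if $e(p)\le2s$. For a trajectory $\gamma$
that meets $B$ and ends on $Z$, let $\ell_B(\gamma)$ be the time from its
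first visit to $B$ until its end if $B$ is low, and until its last visit to
$B$ otherwise. Put $\kappa(s)=\max\{1,s/L\}$.

\begin{proposition}\label{prop:bump}
  There is $b\in\X$, with $\int_Q\abs{\nabla b}^{2}\le C/\kappa(s)$, that
  has the following property. Let $u,v\in\X$ and $\beta>0$, with
  $v\ge\beta b$ on $\overline Q$ and $v\ge u$ outside $B$. If a fastest
  trajectory $\gamma$ of $u$ from $a$ to $Z$ meets $B$, then
  \[
    T_v(a)\le T_u(a)-\ell_B(\gamma)+5s/\beta\,.
  \]
\end{proposition}

\begin{proof}
  Let $b=\chi\min\{1,(e/s)^{2/3}\}$, where
  $\chi(q)=\min\{1,(2-\abs{q-p}/(3s))^{+}\}$ and the distance is that of the
  cylinder. The support of $b$ lies in a box with sides $12s$ in $e$ and
  $\min\{12s,L\}$ in $y$, and $\int_0^{s}s^{-4/3}e^{-2/3}\dd e=3/s$. This
  gives the energy bound. If $B$ is not low, then $b=1$ on $B$, and $v$
  joins the first visit to the last in time $2s/\beta$. If $B$ is low, then
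  $\chi=1$ on the vertical segment from any point of $B$ to $Z$. This
  segment has length at most $3s$, and $v$ runs it in time at most
  $5s/\beta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Functions and curves on $\overline Q$ are lifted to the strip
$[0,1]\times\R$ without change of notation, and $\td_u(p,q)$ is the least
duration of a trajectory from $p$ to $q$ \emph{in the strip}. Trajectories
make sense for any continuous $u\ge0$ on $\overline Q$. By the
Ascoli--Arzel\`a theorem, trajectories of $u+\delta_n$, $\delta_n\to0$, with
bounded durations and starting points have a subsequence converging to a
trajectory of $u$. Hence $T_u$ and $\td_u$ are attained when finite, they
are lower semicontinuous, and
\begin{equation}\label{eq:delta}
  T_{u+\delta}\uparrow T_u\,,\qquad\td_{u+\delta}\uparrow\td_u
  \qquad\hbox{as }\delta\downarrow0\,.
\end{equation}
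We write $B_s(p)$ for open discs of the plane and $\Hc$ for the
one-dimensional Hausdorff content.

\subsection{Existence}

Bounded sets of $H^{1}(Q)$ are not compact for uniform convergence, so
continuity has to come from minimality. We use a standard criterion.

\begin{lemma}\label{lem:morrey}
  Let $v\in H^{1}(B_R)$. Suppose that for all $p\in B_{3R/4}$ and
  $s\le R/12$ there is a harmonic $h$ with
  $\int_{B_s(p)}\abs{\nabla(v-h)}^{2}\le K^{2}s^{2/3}$. Then
  \[
    [v]_{C^{0,1/3}(B_{R/2})}\le C\bigl(K+R^{-1/3}\norm{\nabla v}_{L^{2}(B_R)}\bigr)\,.
  \]
\end{lemma}

\begin{proof}
  As $\abs{\nabla h}^{2}$ is subharmonic,
  $I(s)=\int_{B_s(p)}\abs{\nabla v}^{2}$ satisfies
  $I(\rho)\le C(\rho/s)^{2}I(s)+CK^{2}s^{2/3}$ for $\rho\le s$. Iteration
  gives $I(\rho)\le C(K^{2}+R^{-2/3}\norm{\nabla v}^{2})\rho^{2/3}$, and
  Morrey's Dirichlet growth theorem concludes; see \cite[Chapter~III]{Gia}.
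\end{proof}

\begin{proposition}\label{prop:existence}
  $\F$ has a minimizer on $\X$, and every minimizer is in
  $C^{0,1/3}(\overline Q)$.
\end{proposition}

\begin{proof}
  The schedule $e^{2/3}$ has finite cost. Let $(u_n)$ be a minimizing
  sequence, converging to $u$ weakly in $H^{1}$ and strongly in $L^{2}$.
  Extend all these functions to the plane by odd reflection across $e=0$
  and even reflection across $e=1$.

  \emph{Continuity of the limit.} Let $B$ be a disc of radius
  $s<\half\min\{1,L\}$, either contained in the strip or centred on its
  boundary. Replace $u_n$ in $B$ by the harmonic function with the same
  boundary values. By symmetry and the maximum principle this defines
  $h_n\in\X$. Comparing $u_n$ with $\max\{h_n,s^{1/3}b\}$ by means of
  Proposition~\ref{prop:bump}, we get
  \[
    \int_{B\cap Q}\abs{\nabla(u_n-h_n)}^{2}
    =\int_Q\abs{\nabla u_n}^{2}-\int_Q\abs{\nabla h_n}^{2}\le Cs^{2/3}+o(1)\,.
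  \]
  Harmonic replacement is a bounded linear map, so in the limit
  $\int_B\abs{\nabla(u-h)}^{2}\le Cs^{2/3}$ with $h$ harmonic. Up to the
  reflections, every small disc lies in such a $B$ of at most twice its
  radius. By Lemma~\ref{lem:morrey}, $u\in C^{0,1/3}$, and so $u\in\X$.
  Constant sequences show that every minimizer has this regularity.

  \emph{The exceptional sets.} Fix $\delta>0$ and let $f_n=u_n-u$,
  $N_n=\{f_n>\delta\}\subset\overline Q$. We claim that $\Hc(N_n)\to0$.
  Since $f_n\to0$ in $L^{2}$, there are radii $\rho_n\to0$ such that the
  mean of $f_n$ on every disc of radius $\rho_n$ is at most $\delta/2$. If
  $p\in N_n$, the Poincar\'e inequality on the discs
  $B^{j}=B_{2^{-j}\rho_n}(p)$ gives
  $\delta\le C\sum_{j\ge0}\norm{\nabla f_n}_{L^{2}(B^{j})}$. Hence
  $\int_{B^{j}}\abs{\nabla f_n}^{2}\ge c\delta^{2}2^{-j}$ for some $j$. By
  Vitali's covering lemma,
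  $\Hc(N_n)\le C\rho_n\delta^{-2}\norm{\nabla f_n}^{2}_{L^{2}(Q)}\to0$.

  \emph{Lower semicontinuity.} The function $W=T_{u+\delta}$ is
  $1/\delta$-Lipschitz. Let $\gamma$ be a trajectory of $u_n$ from $a$ to
  $Z$. Then $W\circ\gamma$ takes every value in $[0,W(a)]$, and
  $\abs{(W\circ\gamma)'}\le1$ at almost every time at which
  $\gamma\notin N_n$. Therefore
  \[
    W(a)\le T_{u_n}(a)+\abs{W(N_n)}\le T_{u_n}(a)+\Hc(N_n)/\delta\,.
  \]
  With \eqref{eq:delta} this gives $T_u\le\liminf_nT_{u_n}$, and by Fatou's
  lemma $u$ is a minimizer.
\end{proof}

\subsection{The Euler--Lagrange equation}

Fix a minimizer $u$, and write $T=T_u$ and $\td=\td_u$. Raising $u$ does not
increase $T$, so $\int_Q\nabla u\cdot\nabla\psi\ge0$ for all $\psi\in\X$.
Thus the even extension of $u$ to $S=(0,2)\times\R$ is superharmonic. As
$u\not\equiv0$, it is positive in $S$, and $T$ is finite and continuous off
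$Z$.

A \emph{route} is a fastest trajectory from a point of $\Sigma$ to $Z$, and
its endpoint is a \emph{landing point}. A route meets $Z$ only at its end,
and along it $T$ is the remaining time. The routes in $\overline Q$,
continued as constants, form a compact set for uniform convergence. So there
is a Borel choice $a\mapsto\gamma_a$ of routes. We fix one and define a
measure $\tau$ by
\[
  \int\varphi\dd\tau=\int_\Sigma\int_0^{T(a)}\varphi(\gamma_a(t))\dd t\dd\nu(a)\,.
\]
Let $\varphi$ be bounded and continuous on $\overline Q\setminus Z$, with
$u\varphi\in H^{1}(Q)$. For small $\abs\eps$, running the same curves at the
new speed gives
$\int T_{u(1+\eps\varphi)}\dd\nu\le\int(1+\eps\varphi)^{-1}\dd\tau$, with
equality at $\eps=0$. By minimality,
\begin{equation}\label{eq:EL}
  \int_Q\nabla u\cdot\nabla(u\varphi)=\int\varphi\dd\tau\,.
\end{equation}
In particular $-\Delta u=(\tau+\tau')/u$ in $S$, where $\tau$ is lifted
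periodically and $\tau'$ is its mirror image in the line $e=1$.

For $p$ in the strip $[0,1]\times\R$, let $D(p,s)$ be the part of
$\overline{B_s(p)}$ in that strip. Its \emph{traffic} is
\[
  \mu(p,s)=\kappa(s)\,\nu\{a:\ \hbox{some lift of $\gamma_a$ meets }D(p,s)\}\,.
\]

\begin{lemma}\label{lem:traffic}
  For $s\le4$ we have $\tau(D(p,s))\le C(\mu(p,s)s)^{2/3}$. If $z\in Z$,
  $r\le2$ and $\mu(z,r)>0$, there is a route that meets $D(z,r)$ and has
  $T\le Cr^{2/3}\mu(z,r)^{-1/3}$ at all its points in $D(z,2r)$.
\end{lemma}

\begin{proof}
  Let $B$ be the projection of $D(p,s)$ to the cylinder. Let
  $\Gamma\subset\Sigma$ be a Borel set, of measure $m>0$, such that
  $\gamma_a$ meets $B$ for all $a\in\Gamma$. Comparing $u$ with
  $\max\{u,\beta b\}$, where $\beta^{3}=\kappa(s)ms$, we find
  \[
    \int_\Gamma\ell_B(\gamma_a)\dd\nu\le\frac{C\beta^{2}}{\kappa(s)}+\frac{5ms}\beta
    \le C(ms)^{2/3}\kappa(s)^{-1/3}\,.
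  \]
  Since $D(p,s)$ covers $B$ at most $3\kappa(s)$ times, the largest $\Gamma$
  gives the first claim. For the second take $p=z$ and $s=2r$, so that $B$
  is low, and let $\Gamma$ be the set in the definition of $\mu(z,r)$. Some
  $a\in\Gamma$ has $\ell_B(\gamma_a)$ at most the average, and a suitable
  lift of $\gamma_a$ is the required route.
\end{proof}

\subsection{Slope and traffic}

For $z\in Z$ we set
\[
  k(z,r)=\inf_{D(z,r)\setminus Z}\frac ue\,,\qquad
  A(z,r)=\frac{\mu(z,r)}{r^{2}k(z,r)^{3}}\,,\qquad P(z,r)=z+(r/2,0)\,.
\]
The reciprocal of the slope $k$ is the natural unit of time at scale $r$,
and $A$ is the traffic in natural units. The next lemma is a version of
Hall's lemma on harmonic measure \cite[Chapter~12]{Dur}, and is proved in
the same way.

\begin{lemma}\label{lem:hall}
  Let $R\le8$. If a trajectory contained in $D(z,R)$ has diameter
  $\theta R>0$ and duration $t$, then $t\,k(z,R)\ge c\theta^{2}$.
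\end{lemma}

\begin{proof}
  Let $\beta=\theta R/(2t)$, and let $N\subset S$ be the compact part of the
  curve where $u\ge\beta$. The rest has length at most $\theta R/2$, so
  $\Hc(N)\ge\theta R/2$. By Frostman's lemma \cite[Theorem~8.8]{Mat}, $N$
  carries a measure $\omega$ with $\omega(N)\ge c\theta R$ and
  $\omega(B_s)\le s$ for all discs. Let
  $V(p)=\int G(p,q)\,e(q)^{-1}\dd\omega(q)$, where, for $p=(e,y)$ and
  $q=(e',y')$,
  \[
    G(p,q)=\frac1{4\pi}\log\Bigl(1+
    \frac{2\sin\frac{\pi e}2\,\sin\frac{\pi e'}2}
    {\cosh\frac{\pi(y-y')}2-\cos\frac{\pi(e-e')}2}\Bigr)
  \]
  is the Green function of $S$. It is at most that of the half-plane,
  $\frac1{4\pi}\log(1+4ee'/\abs{p-q}^{2})$. So $G/e'\le e/\abs{p-q}^{2}$
  always, and $G/e'\le(C/e)\log(Ce/\abs{p-q})$ when $\abs{p-q}<e/2$.
  Integrating the first bound outside $B_{e/2}(p)$ and the second inside, we
  get $V\le C$. Now $V$ is harmonic in $S\setminus N$ and vanishes on
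  $\partial S$ and at infinity, so $u\ge c\beta V$ by the minimum principle.
  For $p,q\in D(z,R)$ the formula gives $G\ge c\,ee'/R^{2}$. Hence
  $u(p)\ge c\beta\theta e/R\ge c\theta^{2}e/t$ on $D(z,R)$.
\end{proof}

In particular $k>0$. The vertical segment over $z$ between the heights
$\half\min\{r,1\}$ and $\min\{r,1\}$ can be run in time $1/k(z,r)$, so the
lemma gives
\begin{equation}\label{eq:doubling}
  k(z,R)\le k(z,r)\le C(R/r)^{2}k(z,R)\qquad(r\le R\le8)\,.
\end{equation}
It follows that $k(z',r)\asymp k(z,r)$ if $\abs{z-z'}\le r\le4$. We use
these comparisons freely. Moving vertically to the height $r/2$, then
horizontally, then vertically again, we obtain for $r\le2$ and
$p,q\in D(z,2r)\setminus Z$
\begin{equation}\label{eq:shortcut}
  \td(p,q)\le\frac C{k(z,r)}\Bigl(\log\frac{4r}{e(p)}+\log\frac{4r}{e(q)}\Bigr)\,.
\end{equation}

\begin{proposition}\label{prop:local}
  Let $z\in Z$, and write $k$, $A$, $P$ for $k(z,r)$, $A(z,r)$, $P(z,r)$.
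  \begin{itemize}
  \item[\textup{(a)}] If $r\le2$, then $A\le C$.
  \item[\textup{(b)}] If $r\le4$, then $u\le Ckr^{2/3}e^{1/3}$ on $D(z,r)$.
    If $r\le1$ and $\mu(z,2r)=0$, then $u\le Cke$ on $D(z,r)$.
  \item[\textup{(c)}] If $r\le2$, a route that meets $D(z,r)$ passes, no
    later than its first visit, through a point $p\in D(z,2r)$ with
    $\td(p,P)\le C/k$.
  \item[\textup{(d)}] If $r\le2$, then $A\le C\,(k\,T(P))^{-3}$.
  \item[\textup{(e)}] For $r\le1$ there are numbers $\hat k(z,r)\asymp k$
    such that
    \[
      \hat k(z,r)\le\hat k(z,r/2)\le(1+CA^{2/3})\,\hat k(z,r)\,.
    \]
  \end{itemize}
\end{proposition}

\begin{proof}
  (a) We may assume $A>0$. The route of Lemma~\ref{lem:traffic} has an arc
  in $D(z,2r)$ of diameter at least $r/2$: either it crosses the annulus
  between the radii $r$ and $2r$, or it lies entirely in $D(z,2r)$ and has
  diameter at least $1$. By Lemma~\ref{lem:hall},
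  $c/k\le Cr^{2/3}\mu(z,r)^{-1/3}=CA^{-1/3}/k$.

  (b) For $R\le2$ let $h_R$ be the harmonic replacement of $u$ in the
  half-disc $H_R=B_R(z)\cap S$, and put $\hat k(z,R)=\partial_eh_R(z)$. Then
  $0\le h_R\le u$, and $h_R\asymp\hat k(z,R)\,e$ on $H_{R/2}$ by Poisson's
  formula for the odd extension. In particular $\hat k(z,R)\le Ck(z,R/2)$.

  Let $r\le1$ and $R=2r$. If $\Omega\subset H_R$ is a disc, or a half-disc
  centred on $Z$, of radius $s$, the harmonic replacement $h\ge0$ of $u$ in
  $\Omega$ satisfies
  \[
    \int_\Omega\abs{\nabla(u-h)}^{2}=\int_\Omega\frac{u-h}u\dd(\tau+\tau')
    \le C(\mu(z,R)s)^{2/3}
  \]
  by \eqref{eq:EL} and Lemma~\ref{lem:traffic}. We apply
  Lemma~\ref{lem:morrey} to the odd extension of $u-h_R$, enlarging the
  discs that meet $Z$ to discs centred on $Z$. Since $u-h_R=0$ on $Z$, we
  get
  \[
    u\le Cke+C\mu(z,2r)^{1/3}e^{1/3}\qquad\hbox{on }D(z,r)\,.
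  \]
  With (a), this proves both claims for $r\le1$. For $1<r\le4$, use the case
  $r=1$ at the foot of the given point.

  (c) By \eqref{eq:shortcut} it is enough to find $p$ with $e(p)\ge cr$. If
  the route starts in $D(z,2r)$, its starting point will do. Otherwise its
  first visit to $D(z,r)$ is preceded by an arc of length $r$ in $D(z,2r)$.
  Parametrize this arc by arclength $s\in(-r/2,r/2)$, let $\eta r$ be its
  greatest height, and put
  \[
    g(s)=\log\frac{4r}{e(s)}\,,\quad g^{*}(s)=\max\{g(s),g(-s)\}\,,\quad
    \Phi(s)=\frac1r\int_{-s}^{s}\exp(g/3)\,.
  \]
  By (b), the route takes time at least $c\Phi(s)/k$ to go from $-s$ to $s$.
  It does so as fast as possible, so $\Phi\le Cg^{*}$ by
  \eqref{eq:shortcut}. As $\exp g\ge1/\eta$,
  \[
    r\Phi'\ge\exp(g^{*}/3)\ge\eta^{-1/6}\exp(c\Phi)\,.
  \]
  Dividing by $\exp(c\Phi)$ and integrating over $(0,r/2)$ gives
  $\eta^{-1/6}\le C$.

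  (d) Apply (c) to the route of Lemma~\ref{lem:traffic}. Then
  $T(P)\le\td(P,p)+T(p)\le C(1+A^{-1/3})/k$, and (a) concludes.

  (e) For $r\le1$ the maximum principle gives $h_r\ge ke$, so
  $k\le\hat k(z,r)\le Ck(z,r/2)\le Ck$. The function $u-h_r$ is the Green
  potential of $\tau/u$ in $H_r$, and the Poisson kernel of $H_r$ at $z$ is
  $\frac1\pi e(q)(\abs{q-z}^{-2}-r^{-2})$. Subtracting the representations
  for the radii $r$ and $r/2$ and differentiating at $z$, we obtain
  Carleman's formula
  \[
    \hat k(z,r/2)-\hat k(z,r)=\frac1\pi\int_{H_r}
    \Bigl(\frac1{\max\{r/2,\abs{q-z}\}^{2}}-\frac1{r^{2}}\Bigr)
    \frac{e(q)}{u(q)}\dd\tau(q)\,.
  \]
  The right-hand side is nonnegative, and by Lemma~\ref{lem:traffic} it is
  at most $\tau(D(z,r))/(r^{2}k)\le CA^{2/3}k$.
\end{proof}

\subsection{Traffic near a landing point}

At a landing point the inequality $A\le C$ can be reversed. We begin at the
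largest scale and then descend.

\begin{lemma}\label{lem:top}
  $k(z,2)\,T(P(z,2))\asymp1$ for every $z\in Z$.
\end{lemma}

\begin{proof}
  The point $P(z,2)$ lies on $\Sigma$, and a route from it begins with an
  arc of diameter at least $1$ in $D(z,2)$. So the lower bound follows from
  Lemma~\ref{lem:hall}.

  For the upper bound let $f(y)=\int_0^{2}u(e,y)\sin\frac{\pi e}2\dd e$. By
  Proposition~\ref{prop:local}(b), $f(y)\asymp k((0,y),2)$. Let the periodic
  function $f(y)T(1,y)$ attain its maximum $M$ at $y_0$; we must bound $M$.
  Put $z=(0,y_0)$ and $k=k(z,2)$. Testing the equation with
  $\zeta(y)\sin\frac{\pi e}2$ shows that $-f''+\frac{\pi^{2}}4f=\sigma$,
  where $\sigma$ is the projection of the measure
  $2\sin\frac{\pi e}2\cdot\tau/u$ on the $y$-axis. By
  Lemma~\ref{lem:traffic} and Proposition~\ref{prop:local}(d),
  \[
    \sigma([y_0-1,y_0+1])\le C\tau(D(z,2))/k\le CA(z,2)^{2/3}k\le CM^{-2}f(y_0)\,.
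  \]
  Moreover $T(1,y_0\pm1)\ge T(1,y_0)-1/k\ge(1-C/M)\,T(1,y_0)$. If $M$ is
  large, maximality then gives $f(y_0\pm1)\le2f(y_0)$. Solving the equation
  for $f$ on $[y_0-1,y_0+1]$, we find
  \[
    f(y_0)\le\Bigl(\frac2{\cosh(\pi/2)}+\frac C{M^{2}}\Bigr)f(y_0)\,.
  \]
  Since $\cosh(\pi/2)>5/2$, this forces $M\le C$.
\end{proof}

\begin{proposition}\label{prop:busy}
  If $z$ is a landing point, $r\le1$ and $n\ge1$, then
  \[
    A(z,r)\ge c\,,\qquad\td(P(z,r),z)\le\frac C{k(z,r)}\,,\qquad
    k(z,2^{-n}r)\ge cn\,k(z,r)\,.
  \]
\end{proposition}

\begin{proof}
  For $j\ge0$ let $r_j=2^{-j}$, $k_j=\hat k(z,r_j)$, $A_j=A(z,r_j)$, and
  \[
    q_j=k_j\sum_{i\ge j}\frac1{k_i}\ \ge1\,.
  \]
  Take a route ending at $z$. After its first visit to $D(z,r_j)$ it crosses
  the annuli between the radii $r_i$ and $r_{i+1}$, $i\ge j$, and by
  Proposition~\ref{prop:local}(b) the $i$-th crossing takes time at least
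  $c/k_i$. By Proposition~\ref{prop:local}(c), the whole of this takes at
  most $C/k_j+T(P(z,r_j))$. Hence
  \[
    q_j\le C\bigl(1+k_jT(P(z,r_j))\bigr)<+\infty\,.
  \]
  Lemma~\ref{lem:top} and \eqref{eq:shortcut} now give $q_0\le C$, and
  Proposition~\ref{prop:local}(a),(d) give $A_j\le Cq_j^{-3}$. By
  Proposition~\ref{prop:local}(e),
  \[
    q_{j+1}=\frac{k_{j+1}}{k_j}\,(q_j-1)\le(1+Cq_j^{-2})(q_j-1)
    \le q_j-1+\frac C{q_j}\,.
  \]
  So the sequence decreases whenever it is large, and its increments are
  bounded above. Therefore $q_j\le C$ for all $j$.

  The second claim follows, since the vertical segment from the height $r_j$
  down to $z$ is run in time at most $C\sum_{i\ge j}1/k_i$. The third
  follows from $nk_j/k_{j+n}\le q_j$ and \eqref{eq:doubling}. In particular
  $k_{j+n}\ge2k_j$ for an absolute $n$. By Proposition~\ref{prop:local}(e),
  $A_i\ge c$ for some $j\le i<j+n$, and then
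  $\mu(z,r_j)\ge\mu(z,r_i)\ge c\,4^{-n}r_j^{2}k_j^{3}$. This is the first
  claim for dyadic radii, and \eqref{eq:doubling} extends it to all $r$.
\end{proof}

\subsection{Nonpositive curvature}

For a smooth superharmonic $U>0$, the metric $\abs{dp}/U$ has curvature
$U\Delta U-\abs{\nabla U}^{2}\le0$. Nonsmooth versions of this fact are
classical for complete metrics; see \cite{HM}. We need one consequence, up
to the boundary.

\begin{lemma}\label{lem:quad}
  If $a,a'\in\Sigma$ and $z,z'$ are landing points, then
  \begin{equation}\label{eq:quad}
    \td(a,z')^{2}+\td(a',z)^{2}\le\td(a,z)^{2}+\td(a',z')^{2}
    +2\,\td(a,a')\,\td(z,z')\,.
  \end{equation}
\end{lemma}

\begin{proof}
  This is Reshetnyak's quadruple inequality, which holds for any four points
  of a complete, simply connected manifold of nonpositive curvature
  \cite[Proposition~2.4]{Stu}. It passes to pointwise limits of distances.

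  Let $U>0$ be smooth and superharmonic in $S$. Both $1/U$ and
  $1/\sin\frac{\pi e}2$ have subharmonic logarithm, and hence so has
  $1/U+\eta/\sin\frac{\pi e}2$ for $\eta>0$. This density defines a complete
  metric of nonpositive curvature on $S$. Letting $\eta\downarrow0$, we get
  the inequality for the length distance of $\abs{dp}/U$.

  Next let $U=u+\delta$. Composing $U$ with homotheties of centre $(1,0)$
  and ratio slightly less than $1$, and mollifying, we approximate it by
  smooth superharmonic functions. These lie between two fixed positive
  constants and converge uniformly on bounded subsets of $S$, so the
  distances converge. Thus the inequality holds for $u+\delta$ on $S$, and
  by continuity on $\overline S$. Since $u$ is even across $e=1$, curves in
  $\overline S$ can be folded into $[0,1]\times\R$, where the distance is
  therefore $\td_{u+\delta}$. Now use \eqref{eq:delta}.
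\end{proof}

Call $(a,z)\in\Sigma\times Z$ \emph{optimal} if $\td(a,z)=T(a)$, and
identify the points of each of the two lines with their $y$-coordinates. Two
curves across the strip whose ends are in opposite order must meet, and two
routes that meet can exchange their tails. So, if $a\le a'$ and $z\ge z'$,
\begin{equation}\label{eq:exchange}
  (a,z),\ (a',z')\hbox{ optimal}\quad\Longrightarrow\quad
  (a,z'),\ (a',z)\hbox{ optimal}\,.
\end{equation}

\subsection{Separation of the landing points, and end of the proof}

\begin{proposition}\label{prop:separation}
  Let $z_1<z_2<z_3\le z_1+L$ be landing points, and let $(a_1,z_1)$ and
  $(a_3,z_3)$ be optimal, with $a_1\le a_3$. Then
  $\delta:=(a_3-a_1)+(z_3-z_1)\ge c$.
\end{proposition}

\begin{proof}
  Suppose that $\delta\le1$ is small. We lower $u$ near $z_2$ and send the
  traffic to $z_1$ and $z_3$.

  \emph{The competitor.} Let $r=\min\{z_2-z_1,z_3-z_2\}\le\half\min\{1,L\}$
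  and $k=k(z_2,r)$. Put $s=r/(3\max_{D(z_2,r)}u)$, so that $s\asymp1/k$ and
  \begin{equation}\label{eq:far}
    \td(p,z_2)\ge3s\qquad\hbox{whenever }\abs{p-z_2}\ge r\,.
  \end{equation}
  The set $O=\{\td(\cdot,z_2)<s\}$ lies in $B_r(z_2)$, so its translates by
  multiples of $L$ are disjoint. Let $\varphi$ be the periodization of
  $(1-\td(\cdot,z_2)/s)^{+}$. It is locally Lipschitz off $Z$, with
  $u\abs{\nabla\varphi}\le1/s$. Hence $v=u(1-\eps\varphi)\in\X$ for
  $0<\eps<1$.

  \emph{The gain.} By Propositions~\ref{prop:local}(c) and~\ref{prop:busy},
  there is an absolute $n$ such that every route meeting $D(z_2,2^{-n}r)$
  enters $\{\td(\cdot,z_2)\le s/4\}$. Such a route starts outside $O$, and
  along it $\td(\cdot,z_2)$ is $1$-Lipschitz in time. So it spends a time at
  least $s/4$ in $\{\varphi\ge\half\}$. By Proposition~\ref{prop:busy}
  again,
  \[
    \int\varphi\dd\tau\ge\frac s8\,\mu(z_2,2^{-n}r)\ge cr^{2}k^{2}\,.
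  \]
  With $\psi=1-\eps\varphi$ we have
  $\abs{\nabla v}^{2}=u^{2}\abs{\nabla\psi}^{2}+\nabla u\cdot\nabla(u\psi^{2})$.
  Applying \eqref{eq:EL} to $\psi^{2}-1\le-\eps\varphi$, we obtain
  \begin{equation}\label{eq:gain}
    \int_Q\abs{\nabla v}^{2}-\int_Q\abs{\nabla u}^{2}
    \le\frac{\pi\eps^{2}r^{2}}{s^{2}}-\eps\int\varphi\dd\tau
    \le(C\eps^{2}-c\eps)\,r^{2}k^{2}\,.
  \end{equation}

  \emph{The detours.} If no lift of $\gamma_a$ meets $O$, then
  $T_v(a)=T(a)$. The remaining $a$ have measure at most
  $\mu(z_2,r)\le Cr^{2}k^{3}$. Take one of them, lift $\gamma_a$ so that it
  meets $O$, and let $z$ be its endpoint. As $T<s$ on $O$, we have
  $\td(z,z_2)<2s$, and $z_1<z<z_3$ by \eqref{eq:far}. We claim that
  \begin{equation}\label{eq:detour}
    \td(a,z_i)\le T(a)+C\delta s\qquad\hbox{for $i=1$ or $i=3$.}
  \end{equation}
  If $a\le a_1$ or $a\ge a_3$, then by \eqref{eq:exchange} the pair
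  $(a,z_1)$ or the pair $(a,z_3)$ is optimal. Otherwise choose $i$ with
  $\abs{z_i-z_2}=r$. Since $\td(a_i,z)\ge T(a_i)=\td(a_i,z_i)$, inequality
  \eqref{eq:quad} gives
  $\td(a,z_i)^{2}\le T(a)^{2}+2\,\td(a,a_i)\,\td(z,z_i)$, whence
  \[
    \td(a,z_i)-T(a)\le\frac{\td(a,a_i)}{T(a)}\,\td(z,z_i)\,.
  \]
  Moving along $\Sigma$ and using Lemma~\ref{lem:top}, we see that
  $\td(a,a_i)\le C\delta\,T(a)$. Going through $z_2$, $P(z_2,r)$ and
  $P(z_i,r)$, we get $\td(z,z_i)\le Cs$ from Proposition~\ref{prop:busy} and
  \eqref{eq:shortcut}. This proves \eqref{eq:detour}.

  If $C\delta<1$, a fastest trajectory from $a$ to $z_i$ avoids every
  translate $O+jL$. Indeed $\abs{z_i-z_2-jL}\ge r$ for all $j$, because
  $z_3\le z_1+L$. If the trajectory contained a point $p\in O+jL$, then
  $\td(p,z_i)\ge2s$ by \eqref{eq:far}, and we would have
  $T(a)\le\td(a,p)+s\le\td(a,z_i)-s<T(a)$. So it is also a trajectory of
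  $v$, and $T_v(a)\le T(a)+C\delta s$.

  \emph{The balance.} Integrating in $a$ and using \eqref{eq:gain},
  \[
    0\le\F(v)-\F(u)\le(C\eps^{2}-c\eps+C\delta)\,r^{2}k^{2}\,.
  \]
  Taking for $\eps$ a small absolute constant, we conclude that
  $\delta\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Existence, regularity and positivity have been proved.

  \emph{The upper bound.} Take $n\ge2$ distinct landing points on the
  cylinder, and number their lifts increasingly, so that $z_{j+n}=z_j+L$.
  The points $a$ for which $(a,z_j)$ is optimal form a compact set; let
  $a_j$ be the largest. Then $a_{j+n}=a_j+L$, and $a_j\le a_{j+1}$ by
  \eqref{eq:exchange}. By Proposition~\ref{prop:separation},
  \[
    cn\le\sum_{j=1}^{n}\bigl((a_{j+2}-a_j)+(z_{j+2}-z_j)\bigr)=4L\,.
  \]
  So there are at most $\max\{1,CL\}$ landing points, and of course at least
  one.

  Let $z\in Z$ not be a landing point. The union of all routes is compact in
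  $\overline Q$ and does not contain $z$, so $\mu(z,2r)=0$ for small $r$. By
  Proposition~\ref{prop:local}(b),
  \begin{equation}\label{eq:linear}
    u\asymp k(z,r)\,e\qquad\hbox{on }D(z,r)\,.
  \end{equation}
  There every trajectory satisfies $\abs{\dot\gamma}\le Ck(z,r)\abs{\gamma-z}$,
  and by Gronwall's lemma it cannot reach $z$. Hence $\Lambda$ is the set of
  landing points.

  \emph{The lower bound.} Multiplying $\nu$ by a constant multiplies the
  minimizers by its cube root and leaves $\Lambda$ unchanged. So we may take
  for $\nu$ the Lebesgue measure, of mass $L$, and then
  $\F(u)\le\F(e^{2/3})\le CL$. Consider an interval of length $\ell$ between
  consecutive landing points, and let $I$ be the Dirichlet integral of $u$
  on the rectangle above it. The function $M(y)=\max_eu(e,y)$ has
  $\int M^{2}\le I$ on the interval. A route starting above the middle third
  must cross one of the outer thirds, call it $J$, with
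  $\abs{\dot y}\le M(y)$. By H\"older's inequality this takes time at least
  $\int_J\dd y/M\ge(\ell/3)^{3/2}I^{-1/2}$. The interval thus contributes at
  least $\half I+c\,\ell^{5/2}I^{-1/2}\ge c\,\ell^{5/3}$ to $\F(u)$. Summing
  over the $n=\#\Lambda$ intervals and using convexity, we get
  $n(L/n)^{5/3}\le CL$, that is, $n\ge cL$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cusp}]
  The last assertion is \eqref{eq:linear}. Let $z\in\Lambda$. Since
  $\Lambda$ is finite and the routes form a compact set, for small $r$ every
  route meeting $D(z,r)$ ends at $z$. So $\mu(z,r)=m_z$, and $A(z,r)\asymp1$
  says that $m_z>0$ and
  \begin{equation}\label{eq:slope}
    k:=k(z,r)\asymp m_z^{1/3}r^{-2/3}\,.
  \end{equation}
  Let $p=\gamma(t)$ be a point of a route with $\abs{p-z}=r$. By
  Propositions~\ref{prop:local}(b),(c) and~\ref{prop:busy},
  $t^{*}-t=T(p)\asymp1/k$. This is the estimate for $\abs{\gamma(t)-z}$.

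  To estimate the height, suppose that $e(p)\le2^{-n-2}r$ with $n\ge1$. Let
  $z'$ be the foot of $p$, $\rho_j=2^{-j-2}r$ and $k_j=\hat k(z',\rho_j)$,
  so that $k_j\ge k_0\asymp k$. A trajectory from $P(z',\rho_j)$ to $Z$
  must reach $z$ or leave $D(z,2r)$, so $T(P(z',\rho_j))\ge c/k$. By
  Proposition~\ref{prop:local}(d),(e), $k_{j+1}-k_j\le Ck^{2}/k_j\le Ck$,
  and therefore $k_j\le C(j+1)k$. On its way from $p$ to $z$ the route
  crosses the annuli about $z'$ between the radii $\rho_{j+1}$ and $\rho_j$,
  $0\le j<n$. Hence
  \[
    \frac Ck\ge T(p)\ge\sum_{j<n}\frac c{k_j}\ge\frac{c\log n}k\,,
  \]
  and $n\le C$. So near $z$ all routes lie in a cone
  $\{q:e(q)\ge c_1\abs{q-z}\}$ with $c_1\le1$ absolute, which gives the
  estimate for $e(t)$.

  Finally let $p$ be any point with $\abs{p-z}=r$ small, and let $z'$ be its
  foot. By definition $u(p)\ge k\,e(p)$. If $e(p)\ge c_1r/8$, the first part
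  of Proposition~\ref{prop:local}(b) gives $u(p)\le Ck\,e(p)$. Otherwise
  $D(z',c_1r/4)$ misses the cone and has no traffic, and the second part
  gives the same bound. It remains to insert \eqref{eq:slope} and to undo
  the normalization \eqref{eq:normal}.
\end{proof}

\section{Departure from the H\"older regime}\label{sec:holder}

As recalled in \cite[Section~4]{BGMZ}, near a nondegenerate minimum a
schedule $e^{\alpha}$ brings the weights to rest in finite time exactly when
$\half<\alpha<1$, and the cycloid lies inside this window. By
Corollary~\ref{cor:cusp}, a minimizer of $\F$ lies outside it at every point
of zero risk. Off $\Lambda$ its exponent is $1$, as for Polyak's step, and
nothing arrives. On $\Lambda$ its exponent is $1/3$, and the arrival is
hard. Indeed, let $E\ge0$ have a locally Lipschitz gradient, and let $w(t)$
be any motion of the weights with $E(w(t))=e(t)$. If $\abs{\dot w}$ were
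bounded, $w(t)$ would converge to a zero of $E$ and we would have
$e(t)=O((t^{*}-t)^{2})$, whereas $e(t)$ has the order $(t^{*}-t)^{3/2}$.
So the Dirichlet penalty no longer enforces a soft landing once the flow can
steer.

With a second steering coordinate it does not even make the problem well
posed.

\begin{proposition}\label{prop:collapse}
  If $\T$ is replaced by $\T^{n}$, $n\ge2$, then for every $\nu$ the
  infimum of $\F$ is zero, and it is not attained.
\end{proposition}

\begin{proof}
  Given $\delta>0$, take a finite $\delta^{2}$-net of $\T^{n}$. Points have
  zero capacity in dimension $n\ge2$, so there is a Lipschitz $\chi\ge0$
  with $\chi=1$ on the net and $\norm\chi_{H^{1}(\T^{n})}\le\delta^{2}$. Let
  $u=(e/e_0)^{2/3}(\delta+\chi(y)/\delta)$. Its Dirichlet integral is
  $O(\delta^{2})$. From any point of $\Sigma$ one reaches the net in time
  $\delta$ and then descends in time $3e_0\delta$. Hence $\F(u)\to0$ as
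  $\delta\to0$. A schedule of zero cost would vanish identically, and its
  arrival time would be infinite.
\end{proof}

\begin{remark}[uniqueness]
  The strict convexity of $F$ is not inherited by $\F$. For uniform $\nu$
  every translate in $y$ of a minimizer is a minimizer. As $\Lambda$ is
  finite and nonempty, there is a continuum of them.
\end{remark}

\begin{remark}
  Corollary~\ref{cor:cusp} says that near a landing point $u$ is comparable
  to the ridge \eqref{eq:ridge}. We expect the ratio to tend to $1$, but we
  have not proved this, nor that the landing points are equally spaced when
  $\nu$ is uniform. Our results also depend on measuring speed and roughness
  in the flat metric of the variables $(e,y)$, the direct analogue of the
  choice made in \cite{BGMZ}; a penalty on the turning of the trajectories
  would define a different problem.
\end{remark}

\end{document}
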